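# Beating the Order Oracle in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Fisher information criterion (EFIC) is consistent when the number of measurements grows and when the noise variance vanishes. A natural benchmark for such a criterion is least squares supplied with the true model order. We ask whether a criterion that knows neither the order nor the noise variance can beat this benchmark when the dimension and the signal-to-noise ratio grow together. For Gaussian regressors, we show that it can. We propose a criterion built on the Fisher information about the logarithms of the coefficients, and prove that it is consistent above an explicit threshold that depends on all the coefficient magnitudes. Below this threshold, every selector fails, even one that knows the order, the noise variance and the coefficient values up to a vanishing relative error. We also determine the threshold of the benchmark and show that EFIC never improves on it. When the order is a fraction $\rho$ of the number of measurements, the smallest signal-to-noise exponent that permits recovery drops from $\rho/(1-\rho)$ to $\ln(1/(1-\rho))$.

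**Index Terms.** Model selection, subset selection, Fisher information, high signal-to-noise ratio, support recovery, local minimax bounds

## I. Introduction

An information criterion has two tasks. It must choose the order of the model, and it must choose among the models of that order. In a linear regression with $m$ measurements and $N\gg m$ regressors, most of the attention has gone to the first task. The extended Bayesian information criterion (EBIC) accounts for the number of competing models [1]. Owrang and Jansson added the determinant of the Fisher information and proved that the resulting EFIC is consistent both as $m\to\infty$ and as the noise variance $\sigma^2$ tends to zero [2]. A scale-invariant criterion with the same two properties, EBIC$_{\rm R}$, was given in [3].

For the second task, these criteria rely mainly or entirely on the residual. Their natural benchmark is therefore the *order oracle*, which is told the true order $k$ and returns the best-fitting model of that size. This oracle is the maximum likelihood decoder of [4]. Over signals with a prescribed smallest coefficient, its sample complexity is optimal up to constants in a wide range of settings [5]–[8]. Sharp constants are known for fixed coefficient values and for several coefficient distributions [9], [10]. Subset selection can be suboptimal when the regressors are correlated [11], but that effect is absent for independent regressors.

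In this paper, we ask whether the Fisher information can help with the second task, to the extent that a criterion outperforms the order oracle. We let the dimension and the signal-to-noise ratio (SNR) vary together and obtain three results for independent Gaussian regressors. First, a new logarithmic Fisher information criterion (LFIC) is consistent when an explicit margin $\gamma$ exceeds one, under a mild side condition. Second, no selector is locally uniformly consistent when $\gamma<1$. Third, the order oracle is governed by a smaller margin $\gamma_0$, and EBIC, EBIC$_{\rm R}$ and EFIC all fail when $\gamma_0<1$. The ratio $\gamma/\gamma_0$ can be arbitrarily large.

The closest earlier work concerns unequal coefficients. For linear sparsity and approximate recovery, Reeves and Gastpar proved a high-SNR lower bound that weakens as the magnitudes spread out [12]. The upper bound with which they compare it has no corresponding term. Fletcher, Rangan and Goyal showed that a sequential detector that knows the ranking of the powers can approach maximum likelihood performance [13]. We show that maximum likelihood can be surpassed without such knowledge, and we find by how much. Our converse uses the genie and information-density methods of [6], [10], [12]. Tests on residual ratios appear in [14].

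Throughout, $C$ is an absolute constant and $C_\alpha$ depends only on $\alpha$. Both may change between lines. The symbols $\mathrm O_p$ and $\mathrm o_p$ denote orders in probability. The following notation is used often.

| Symbol | Meaning |
|:--:|:--|
| $\mathcal S$, $k$ | the true model and its order |
| $\nu$, $\ell$ | $m-k$ and $\ln N$ |
| $\boldsymbol\Pi_{\mathcal I}^\perp$ | the projection onto the null space of $\mathbf A_{\mathcal I}^T$ |
| $r_{\mathcal I}$ | the Euclidean norm of $\boldsymbol\Pi_{\mathcal I}^\perp\mathbf y$ |
| $\chi_p$ | a chi variable with $p$ degrees of freedom |
| $\ln_+t$ | $\max(\ln t,0)$ |

## II. Model Selection With Logarithmic Fisher Information

Consider the measurements
$$
\mathbf y=\mathbf A\mathbf x+\sigma\boldsymbol\epsilon,
$$
where the entries of $\mathbf A\in\mathbb R^{m\times N}$ and $\boldsymbol\epsilon\in\mathbb R^m$ are independent $\mathcal N(0,1)$ variables and $\sigma>0$. Probabilities refer to both $\mathbf A$ and $\boldsymbol\epsilon$. The collection $\mathcal J$ of competing models consists of all index sets of size at most $K$. We assume $1\le k\le K<m\le N$ and $N\ge16$.

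The order oracle minimizes $r_{\mathcal I}$ over $|\mathcal I|=k$. With $N=m^d$ and a tuning constant $c$, EFIC minimizes
$$
g(\mathcal I)=(m-|\mathcal I|-2)\ln r_{\mathcal I}^2+\ln\det(\mathbf A_{\mathcal I}^T\mathbf A_{\mathcal I})+(1+2cd)|\mathcal I|\ln m .
$$

### A. The Criterion

The Fisher determinant in $g$ does not involve the fitted coefficients. The information about $\ln|x_i|$ does, since it equals $\|\mathbf a_i\|^2x_i^2/\sigma^2$, where $\mathbf a_i$ is the $i$-th column of $\mathbf A$.

Let $\emptyset\ne\mathcal U\subseteq\mathcal I$, and write $n=|\mathcal I|$, $u=|\mathcal U|$ and $\hat{\mathbf x}=\mathbf A_{\mathcal I}^\dagger\mathbf y$. We evaluate this information at the noise level of the reduced model $\mathcal I\setminus\mathcal U$:
$$
F_i=\frac{\|\mathbf a_i\|^2\hat x_i^2}{r_{\mathcal I\setminus\mathcal U}^2/m},\qquad i\in\mathcal I .
$$
The evidence for keeping $\mathcal U$ in $\mathcal I$ is
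$$
D(\mathcal I,\mathcal U)=(m-n)\ln\frac{r_{\mathcal I\setminus\mathcal U}}{r_{\mathcal I}}+\sum_{i\in\mathcal I}\ln_+\frac{u}{n\ell\sqrt{F_i}} .\tag{1}
$$
A model $\mathcal I\in\mathcal J$ is *accepted at level $\tau$* if
$$
D(\mathcal I,\mathcal U)\ge u\Big(\ln\frac{Nn}{u^2}+\tau\Big)\quad\text{for all }\emptyset\neq\mathcal U\subseteq\mathcal I .\tag{2}
$$
LFIC returns an accepted model $\hat{\mathcal I}_\tau$ of largest size. We use either $\tau=4\ln\ell$ or
$$
\hat\tau=4\ln\ln\Big(N+\ln\frac{\|\mathbf y\|}{r_{\min}}\Big),\qquad r_{\min}=\min_{\mathcal I\in\mathcal J}r_{\mathcal I}.
$$
Both versions are invariant to scaling $\mathbf y$ or any column of $\mathbf A$.

The sum in (1) has a simple interpretation. Spurious columns that fit the data by chance typically do so with coefficients of comparable size. A much smaller coefficient is an additional coincidence, and the sum measures how unlikely it is.

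### B. The Recovery Margins

Label the columns so that $\mathcal S=\{1,\dots,k\}$ and $|x_1|\le\dots\le|x_k|$. Put $T_0=\sigma$ and, for $1\le j\le k$,
$$
T_j^2=\sigma^2+\sum_{i\le j}x_i^2,\qquad L_j=j\ln\frac Nj,\qquad R_j=\nu\ln\frac{T_j}{\sigma},
$$
$$
H_j=R_j+\sum_{i\le j}\ln\frac{T_j}{T_i}=\sum_{i\le j}(\nu+i-1)\ln\frac{T_i}{T_{i-1}} .\tag{3}
$$
Here, $L_j$ is the cost of locating the $j$ weakest variables. We will see that the residual supplies $R_j$ toward this cost, whereas the data contain $H_j$. The two margins are
$$
\gamma=\min_{1\le j\le k}\frac{H_j}{L_j},\qquad \gamma_0=\min_{1\le j\le k}\frac{R_j}{L_j}.
$$

We have $\gamma_0\le\gamma\le(m/\nu)\gamma_0$, so the margins agree to first order when $k=\mathrm o(m)$. They also agree for equal magnitudes, where $H_j-R_j\le j/2$. This explains why the gap between them appears neither in fixed-order nor in worst-case analyses.

## III. Performance Analysis

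### A. Non-Asymptotic Conditions

We begin with a finite-sample condition from which the consistency results follow. Its proof uses Lemmas 2 and 3 in the Appendix.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $0<\alpha<1/2$ and $\ln\ell\le\tau_0\le\tau_1$, and suppose that*
$$
(1-2\alpha)H_j\ge L_j+\frac{C_0}{\alpha}\,j\Big(\ln\frac kj+\tau_1\Big),\qquad 1\le j\le k.\tag{4}
$$
*Then, with probability at least $1-C\ell e^{-\tau_0/2}$, we have $\hat{\mathcal I}_\tau=\mathcal S$ for all $\tau\in[\tau_0,\tau_1]$. If (4) holds with $R_j$ in place of $H_j$, the order oracle selects $\mathcal S$ with at least this probability.*

*Proof.* It suffices to reject all wrong models of size at least $k$ at level $\tau_0$, and to accept $\mathcal S$ at level $\tau_1$.

*Rejecting the wrong models:* Let $\mathcal I\neq\mathcal S$ have size $n\ge k$. Take $\mathcal U=\mathcal I\setminus\mathcal S$, which is nonempty, and put $\Lambda=\ln(Nn/u^2)\le2\ell$. By Lemma 2 and Markov's inequality,
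$$
\Pr\{D(\mathcal I,\mathcal U)\ge u(\Lambda+\tau_0)\}\le(22\ell)^u e^{-u(\Lambda-2+\tau_0/2)} .
$$
Given $u$, the size $n$ lies in $[k,k+u]$ and so takes at most $2^u$ values. Given $u$ and $n$, the number of models is at most
$$
\binom Nu\binom{k}{n-u}\le\binom Nu\binom nu\le e^{(\Lambda+2)u}.
$$
Hence, the probability that any of these tests is passed is at most
$$
\min\Big\{1,\sum_{u\ge1}(44e^4\ell e^{-\tau_0/2})^u\Big\}\le C\ell e^{-\tau_0/2}.
$$

*The residuals of the true model:* Put $h_j=\ln(ek/j)+\tau_1$. Fix $\mathcal U\subseteq\mathcal S$ of size $j$, and let $T^2=\sigma^2+\|\mathbf x_{\mathcal U}\|^2\ge T_j^2$. Given $\mathbf A_{\mathcal S\setminus\mathcal U}$, the vectors
$$
\mathbf e=\boldsymbol\Pi^\perp_{\mathcal S\setminus\mathcal U}\boldsymbol\epsilon,\qquad \mathbf h=\boldsymbol\Pi^\perp_{\mathcal S\setminus\mathcal U}\mathbf y/T\tag{5}
$$
are standard Gaussian in dimension $\nu+j$, with correlation $\sigma/T$. Moreover, $r_{\mathcal S}\le\sigma\|\mathbf e\|$ and $r_{\mathcal S\setminus\mathcal U}=T\|\mathbf h\|$. Lemma 3, together with $(\nu+j)/m\ge j/k$, shows that
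$$
\nu\ln\frac{r_{\mathcal S\setminus\mathcal U}}{r_{\mathcal S}}\ge(1-\alpha)R_j-\frac{4jh_j}{\alpha},\qquad
\frac{r_{\mathcal S\setminus\mathcal U}}{\sqrt m}\ge T_je^{-3h_j/2},\tag{6}
$$
except with probability $2e^{-jh_j}$. Since $\binom kje^{-jh_j}\le e^{-j\tau_1}$, (6) holds for all $\mathcal U$ except with probability $4e^{-\tau_1}$.

*The fitted coefficients:* By (4), $1\le H_1\le\nu x_1^2/(2\sigma^2)$. Thus, $\sigma\le\sqrt\nu|x_i|$ for $i\in\mathcal S$. Given $\mathbf A$, the error $\hat x_i-x_i$ is centered Gaussian with standard deviation $\sigma/\|\boldsymbol\Pi^\perp_{\mathcal S\setminus\{i\}}\mathbf a_i\|$. The norm in the denominator is $\chi_{\nu+1}$, and the norm of the remaining component of $\mathbf a_i$ is an independent $\chi_{k-1}$. Lemma 3(ii) gives
$$
\mathbb E\,\|\mathbf a_i\||\hat x_i|\le\sqrt m|x_i|+\sigma\big(1+\sqrt{k/\nu}\big)\le3\sqrt m|x_i| .
$$
Let $V_i=\|\mathbf a_i\||\hat x_i|/(3\sqrt m|x_i|)$. Except with probability $e^{-\tau_1}$, we have $\sum_{i\le k}V_i\le ke^{\tau_1}$. Concavity of the logarithm then yields
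$$
\sum_{i\le j}\ln V_i\le jh_j,\qquad1\le j\le k.\tag{7}
$$

Next, use $x_i^2/T_i^2\le2\ln(T_i/T_{i-1})$ and $m/(\nu+i-1)\le2k/i$. By (3) and concavity,
$$
\sum_{i\le j}\ln\frac{\sqrt m|x_i|}{T_i}
\le\frac j2\ln\frac{2ek}{j}+\frac j2\ln\frac{2H_j}{j}
\le\alpha H_j+\frac j2\ln\frac{2ek}{\alpha j}.\tag{8}
$$

*Accepting the true model:* For any $\mathcal U\subseteq\mathcal S$ of size $j$, keep only the indices $i\le j$ in the sum in (1). By (6) and (7), that sum is at least
$$
\sum_{i\le j}\ln\frac{T_j}{\sqrt m|x_i|}-j\ln(3\ell)-\frac72jh_j .
$$
Combining this with (6), (8) and $\ln\ell\le h_j$, we obtain
$$
D(\mathcal S,\mathcal U)\ge(1-2\alpha)H_j-Cjh_j/\alpha .
$$
The threshold in (2) is less than $L_j+jh_j$. Therefore, (4) implies acceptance when $C_0$ is large enough.

*The order oracle:* Let $|\mathcal I|=k$ and $j=|\mathcal I\setminus\mathcal S|\ge1$. On the same events, (4) with $R_j$ gives
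$$
\nu\ln\frac{r_{\mathcal I\cap\mathcal S}}{r_{\mathcal I}}\le D(\mathcal I,\mathcal I\setminus\mathcal S)<L_j+jh_j\le\nu\ln\frac{r_{\mathcal I\cap\mathcal S}}{r_{\mathcal S}} .
$$
Hence, $r_{\mathcal S}<r_{\mathcal I}$. ∎

### B. Model Selection as $\sigma\to0$

LFIC retains the high-SNR consistency that motivated EFIC.

**Theorem 1.** *Let $m$, $N$ and $\mathbf x$ be fixed. Then $\Pr\{\hat{\mathcal I}_{\hat\tau}=\mathcal S\}\to1$ as $\sigma\to0$.*

*Proof.* Given $\mathbf A$, each $r_{\mathcal I}$ is at least the absolute value of a Gaussian variable with variance $\sigma^2$. Since $|\mathcal J|\le N^m$,
$$
\Pr\{r_{\min}\le t\sigma\}\le N^mt.\tag{9}
$$
Also, $r_{\min}\le\sigma\|\boldsymbol\epsilon\|$ and $\|\mathbf y\|\to\|\mathbf A\mathbf x\|>0$. With probability tending to one, $\hat\tau$ thus lies between $\tau_0=\ln\ln\ln(1/\sigma)$ and $\tau_1=5\tau_0$. Because $H_j\ge\ln(|x_1|/\sigma)$, condition (4) holds for small $\sigma$, and Lemma 1 applies. ∎

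### C. Model Selection as $N\to\infty$

From now on, $m$, $K$, $\mathbf x$ and $\sigma$ may depend on $N$ in any way, subject to $k\le N^{1-\delta}$ for a fixed $\delta>0$. In particular, $L_j\ge\delta j\ell$. This covers both fixed $m$ and $N=m^d$ with $d>1$. For the positive results, we need one side condition.

**Condition A.** Either (a) $\ln k=\mathrm o(\ell)$, or (b) $\ln(m/\nu)=\mathrm o(\ell)$ and $\nu x_1^2/(\sigma^2\ell)\to\infty$.

Note that $\gamma\ge1$ already forces $\nu x_1^2/(\sigma^2\ell)\ge2$.

To state optimality at a given signal, let $\eta=\ell^{-1/4}$. Define $\mathcal X(\mathbf x)$ as the set of vectors obtained by permuting the entries of $\mathbf x$ and multiplying each by a factor in $[1-\eta,1+\eta]$.

**Theorem 2.** *Suppose that Condition A holds and $\liminf\gamma>1$. Then, for $\tau=4\ln\ell$,*
$$
\inf_{\mathbf z\in\mathcal X(\mathbf x)}\Pr\nolimits_{\mathbf z}\{\hat{\mathcal I}_\tau=\operatorname{supp}\mathbf z\}\to1 .
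$$
*The same holds for $\hat\tau$ if $\ln(T_k/\sigma)$ grows at most polynomially in $N$.*

*Proof.* Replacing $\mathbf x$ by $\mathbf z\in\mathcal X(\mathbf x)$ multiplies each $T_j$ and $R_j$ by $1+\mathrm O(\eta)$ and changes $H_j-R_j$ by $\mathrm O(j\eta)$. The hypotheses are preserved, so it suffices to treat $\mathbf x$.

Fix $\alpha>0$ with $(1-2\alpha)\gamma\ge1+\alpha$ for large $N$, and let $\tau_1=\mathrm o(\ell)$. Under (a), the last term in (4) is $\mathrm o(L_j)$ uniformly in $j$. Under (b), the same is true for $j>\nu/\ell^2$. For $j\le\nu/\ell^2$,
$$
\frac{H_j}{j\ell}\ge\frac{R_j}{j\ell}\ge\frac14\min\Big(\frac{\nu}{j\ell},\frac{\nu x_1^2}{\sigma^2\ell}\Big)\to\infty,\tag{10}
$$
whereas the right-hand side of (4) is $\mathrm O(j\ell)$. So (4) holds in all cases. With $\tau_0=4\ln\ell$, Lemma 1 bounds the error probability by $C/\ell$.

Finally, $\hat\tau\ge4\ln\ell$. By (9) and $\|\mathbf y\|=T_k\chi_m$, with probability at least $1-2/N$,
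$$
\ln(\|\mathbf y\|/r_{\min})\le\ln(T_k/\sigma)+(m+2)\ell .
$$
On this event $\hat\tau=\mathrm O(\ln\ell)$, so the same argument applies. ∎

The next theorem shows that the constant one cannot be lowered. It does not need Condition A.

**Theorem 3.** *Suppose that $\limsup\gamma<1$. Then every selector $\hat{\mathcal I}$, even one that knows $\sigma$ and $\mathcal X(\mathbf x)$, satisfies*
$$
\inf_{\mathbf z\in\mathcal X(\mathbf x)}\Pr\nolimits_{\mathbf z}\{\hat{\mathcal I}=\operatorname{supp}\mathbf z\}\to0 .
$$

*Proof.* We choose a group of weak variables, place a prior on the signal, and bound the information in the data about the locations of that group. Set $\sigma=1$.

*Choosing the group:* Fix $0<\alpha<1$ with $\gamma\le1-\alpha$ for large $N$. Let $j$ be the largest index with $H_j\le(1-\alpha)L_j$. Put
$$
p=\nu+j\ge2,\qquad s^2=T_j^2-1,\qquad\lambda=(1-\alpha)(\delta\ell-1).
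$$
For $1\le i\le k-j$, maximality gives $H_{j+i}-H_j\ge(1-\alpha)(L_{j+i}-L_j)\ge i\lambda$. Summation by parts in (3) then yields
$$
\ln\frac{T_{j+i}}{T_j}\ge\lambda\sum_{t=0}^{i-1}\frac1{p+t}\ge\lambda\ln\Big(1+\frac ip\Big).
$$
Also, $ix_{j+i}^2\ge T_{j+i}^2-T_j^2$. For $\lambda\ge2$ and $w=\lambda i/(2p)$, Bernoulli's inequality gives $(1+i/p)^{2\lambda}-1\ge(1+w)^4-1\ge w(1+w)^3$. Therefore,
$$
\sum_{i=j+1}^k\frac{T_j^2}{x_i^2}\le\frac{2p}{\lambda}\sum_{i\ge1}\Big(1+\frac{\lambda i}{2p}\Big)^{-3}\le\frac{2p^2}{\lambda^2}.\tag{11}
$$
We will also use
$$
ps^2/T_j^2\le j+2R_j=\mathrm O(L_j).\tag{12}
$$

*The prior:* Choose distinct locations $\pi_1,\dots,\pi_k$ uniformly. At $\pi_i$, place the value $x_i(1+\kappa g_i)$, where the $g_i$ are independent standard Gaussians and $\kappa=\eta/(2\sqrt\ell)$. The resulting vector $\mathbf z$ lies in $\mathcal X(\mathbf x)$ except with probability $2ke^{-2\ell}\to0$.

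Let $\mathbf W$ contain the columns $\pi_1,\dots,\pi_j$, and let $\mathbf B$ contain the columns $\pi_{j+1},\dots,\pi_k$. Split the values accordingly into $\mathbf x_W$ and $\mathbf x_B$, and put $\mathbf D_W=\kappa\operatorname{diag}(\mathbf x_W)$ and $\mathbf D_B=\kappa\operatorname{diag}(\mathbf x_B)$. Define
$$
\boldsymbol\Sigma=\mathbf I+\mathbf B\mathbf D_B^2\mathbf B^T,\qquad\mathbf v=\mathbf y-\mathbf B\mathbf x_B .
$$
Given $\mathbf A$ and $\pi$, the density $f_1$ of $\mathbf v$ is that of $\mathcal N(\mathbf W\mathbf x_W,\boldsymbol\Sigma+\mathbf W\mathbf D_W^2\mathbf W^T)$. Let $f_0$ be the density of $\mathcal N(\mathbf 0,\boldsymbol\Sigma+s^2\mathbf I)$, which does not depend on $\pi_1,\dots,\pi_j$. Then
$$
2\ln\frac{f_1(\mathbf v)}{f_0(\mathbf v)}=\ln\det(\mathbf I+s^2\boldsymbol\Sigma^{-1})-\ln\det(\mathbf I+\mathbf D_W\mathbf W^T\boldsymbol\Sigma^{-1}\mathbf W\mathbf D_W)+Q_0-Q_1,\tag{13}
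$$
where $Q_0$ and $Q_1$ are the quadratic forms of the two densities.

*The first determinant:* Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $\boldsymbol\Sigma^{-1}$. Exactly $p$ of them equal one. Let $\Xi$ be $s^2$ times the sum of the others, so that $\Xi\le s^2\operatorname{tr}(\mathbf D_B\mathbf B^T\mathbf B\mathbf D_B)^{-1}$. The diagonal entries of $(\mathbf B^T\mathbf B)^{-1}$ have mean $1/(p-1)$. By (11) and (12),
$$
\mathbb E\,\Xi\le\frac{4ps^2}{\kappa^2\lambda^2T_j^2}=\mathrm O(L_j/\sqrt\ell).
$$
Consequently,
$$
\ln\det(\mathbf I+s^2\boldsymbol\Sigma^{-1})\le2p\ln T_j+\Xi=2p\ln T_j+\mathrm o_p(L_j).\tag{14}
$$

*The second determinant:* The matrix $\boldsymbol\Sigma^{-1}$ dominates the projection onto the null space of $\mathbf B^T$. This projection turns $\mathbf W$ into a $p\times j$ standard Gaussian matrix $\tilde{\mathbf W}$. Apply Gram–Schmidt, in the order $j,\dots,1$, to the columns of $\tilde{\mathbf W}\mathbf D_W$ stacked above $\mathbf I$. It shows that the determinant is at least $\prod_{i\le j}(1+\kappa^2x_i^2\chi_{\nu+i}^2)$.

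Since $T_i^2\le1+ix_i^2$, the $i$-th factor is at least $\kappa^2T_i^2\min(1,\chi_{\nu+i}^2/i)$. By Lemma 3(ii), the logarithm of the determinant is therefore at least
$$
2\sum_{i\le j}\ln T_i-2j\ln(1/\kappa)-\mathrm O_p(j)=2\sum_{i\le j}\ln T_i-\mathrm o_p(L_j).\tag{15}
$$

*The quadratic forms:* Write $\mathbf v=\mathbf W\mathbf z_W+\boldsymbol\Sigma^{1/2}\mathbf e$, where $\mathbf z_W=\mathbf x_W+\mathbf D_W\mathbf g_W$ and $\mathbf e$ is standard Gaussian, independent of $(\mathbf A,\pi,\mathbf g_W)$. The form $Q_1$ is the squared norm of the projection of $(\mathbf g_W,\mathbf e)$ onto the row space of $[\mathbf W\mathbf D_W,\ \boldsymbol\Sigma^{1/2}]$. That space has codimension $j$, so $Q_1\ge\|\mathbf e\|^2-\mathrm O_p(j)$.

Next, $\mathbf W\mathbf z_W=bs\mathbf h$, where $b=\|\mathbf z_W\|/s$ and $\mathbf h$ is standard Gaussian, independent of $(\mathbf z_W,\mathbf e,\mathbf B)$. With $\omega_i=s^2\mu_i/(1+s^2\mu_i)$, in an eigenbasis of $\boldsymbol\Sigma$,
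$$
Q_0-\|\mathbf e\|^2=\sum_{i\le m}\Big[\omega_i(b^2h_i^2-e_i^2)+2b\sqrt{\omega_i(1-\omega_i)}\,e_ih_i\Big].
$$
Given $\mathbf B$ and $b$ with $|b-1|\le\eta$, this sum has mean $\mathrm O(\eta\sum\omega_i)$ and variance $\mathrm O(\sum\omega_i)$. Moreover, $\sum\omega_i\le ps^2/T_j^2+\Xi=\mathrm O_p(L_j)$. Hence, $Q_0-Q_1\le\mathrm o_p(L_j)$.

*Change of measure:* Inserting this bound, (14) and (15) into (13) gives
$$
\ln(f_1/f_0)\le H_j+\mathrm o_p(L_j).
$$
If $\mathbf v$ were drawn from $f_0$, the set $\{\pi_1,\dots,\pi_j\}$ would be uniform given $\mathbf A$, $\mathbf y$ and the other locations. The success probability under the prior is therefore at most
$$
\Pr\{\ln(f_1/f_0)>(1-\alpha/2)L_j\}+e^{(1-\alpha/2)L_j}\binom{N-k+j}{j}^{-1}.
$$
The binomial coefficient is at least $((N-k)/j)^j=e^{L_j-\mathrm o(j)}$, so both terms tend to zero. ∎

### D. EFIC and the Order Oracle

We now show that the existing criteria stop at $\gamma_0$. Their failure occurs at the signal $\mathbf x$ itself.

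**Theorem 4.** *(i) If Condition A holds and $\liminf\gamma_0>1$, the order oracle selects $\mathcal S$ with probability tending to one.*

*(ii) If $\limsup\gamma_0<1$, this probability tends to zero. If also $k\le m-3$, the same holds for EBIC, EBIC$_{\rm R}$ and EFIC minimized over $\mathcal J$, for every choice of their tuning constants.*

*Proof.* For (i), repeat the proof of Theorem 2 with $R_j$ and use the last statement of Lemma 1.

For (ii), fix $\alpha>0$ such that, for large $N$, some $j$ satisfies $R_j\le(1-5\alpha)L_j$. Put $\mathcal B=\{j+1,\dots,k\}$ and $p=\nu+j$. With $\mathbf e$ and $\mathbf h$ as in (5) for $\mathcal U=\{1,\dots,j\}$,
$$
\nu\ln\frac{r_{\mathcal B}}{r_{\mathcal S}}=R_j+\nu\ln\frac{\|\mathbf h\|}{\|\mathbf e\|}+\nu\ln\frac{\sigma\|\mathbf e\|}{r_{\mathcal S}} .
$$
By Lemma 3(i), the second term is at most $\alpha R_j+\mathrm O_p(1)$. The ratio $r_{\mathcal S}^2/(\sigma^2\|\mathbf e\|^2)$ is $\mathrm{Beta}(\nu/2,j/2)$. Thus, the third term is nonnegative with mean $\frac\nu2[\psi(p/2)-\psi(\nu/2)]\le3j/2$, where $\psi$ is the digamma function and we used $\psi'(t)\le1/t+1/t^2$. It follows that
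$$
\nu\ln(r_{\mathcal B}/r_{\mathcal S})\le(1-4\alpha)L_j+\mathrm O_p(j).
$$

Given $\mathbf A_{\mathcal S}$ and $\mathbf y$, the vectors $\boldsymbol\Pi_{\mathcal B}^\perp\mathbf a_i$ with $i\notin\mathcal S$ are independent standard Gaussians in dimension $p$. By Lemma 5, with probability tending to one, some $j$ of these indices extend $\mathcal B$ to a model $\mathcal I$ with $\nu\ln(r_{\mathcal B}/r_{\mathcal I})\ge(1-3\alpha)L_j$. Hence, with probability tending to one,
$$
|\mathcal I|=k,\qquad\nu\ln(r_{\mathcal S}/r_{\mathcal I})\ge\alpha L_j/2 .
$$
This settles the claim for the order oracle, EBIC and EBIC$_{\rm R}$, which rank the models of size $k$ by their residuals.

For EFIC, we compare determinants. With probability tending to one, all the projected columns have squared norm at most $Cp\ell$. By Hadamard's inequality, passing from $\mathcal B$ to $\mathcal I$ raises the log-determinant by at most $j\ln(Cp\ell)$. Passing from $\mathcal B$ to $\mathcal S$ raises it by
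$$
\sum_{i\le j}\ln\chi_{\nu+i}^2\ge j\ln p-\mathrm O_p(j),
$$
by Lemma 3(ii) and $(\nu+i-1)/p\ge i/(2j)$. Since $(\nu-2)/\nu\ge1/3$,
$$
g(\mathcal I)-g(\mathcal S)\le-\alpha L_j/3+j\ln\ell+\mathrm O_p(j).
$$
This is negative with probability tending to one. ∎

Under Condition A, Theorems 2–4 give three regions. When $\gamma_0>1$, LFIC and the order oracle both succeed. When $\gamma_0<1<\gamma$, LFIC succeeds while the order oracle fails. When $\gamma<1$, no selector succeeds uniformly on $\mathcal X(\mathbf x)$.

## IV. Computing LFIC

Evaluating (2) over $\mathcal J$ takes exponential time. As Owrang and Jansson do with the Lasso path [2], one can restrict the criterion to a short list of candidates. We use forward selection.

**Algorithm 1.**

1. Set $\mathcal I_0=\emptyset$. For $n=1,\dots,K$, form $\mathcal I_n$ by adding the index that reduces the residual the most.
2. Return the largest $\mathcal I_n$ that passes the test in (2), with $\tau=4\ln\ell$, for the $n$ sets $\mathcal U=\mathcal I_n\setminus\mathcal I_{n-u}$, $1\le u\le n$.

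The cost is $\mathrm O(NmK)$. On the events in the proof of Lemma 1, the algorithm returns $\mathcal S$ whenever $\mathcal I_k=\mathcal S$, because $\mathcal I_n\setminus\mathcal S$ is among the sets tested for each $n>k$.

**Proposition 1.** *Let $m$ and $\alpha>0$ be fixed, and suppose that $(\nu+i-1)\ln(T_i/T_{i-1})\ge(1+\alpha)\ell$ for $1\le i\le k$. Then Algorithm 1 returns $\mathcal S$ with probability tending to one as $N\to\infty$.*

*Proof.* Condition (4) holds, so we only need to show that $\mathcal I_k=\mathcal S$. Consider the model $\{i+1,\dots,k\}$, whose residual is $T_i\chi_{\nu+i}$, and put $q=\nu+i-1$. Adding $i$ multiplies the residual by $\mathrm O_p(T_{i-1}/T_i)=\mathrm O_p(N^{-(1+\alpha)/q})$.

Adding a smaller true index leaves $x_i$ unexplained. Since $|x_i|/T_i\to1$, the corresponding factor is bounded away from zero in probability.

For an index outside $\mathcal S$, the factor is the sine of the angle between a fixed and a uniformly random direction in $\mathbb R^{q+1}$. It is at most $t$ with probability $\mathrm O(t^q)$. All these factors thus exceed $N^{-(1+\alpha/2)/q}$ with probability tending to one. Hence, the algorithm selects $k,k-1,\dots,1$ in this order. ∎

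## V. Examples

We evaluate the thresholds in closed form. Define the SNR exponent as $E=\ln(T_k/\sigma)/\ln(N/k)$. Summation by parts in (3), with $H_j\ge\gamma j\ln(N/k)$, gives the first bound below. The second is $R_k\ge\gamma_0L_k$:
$$
E\ge\gamma\sum_{i=m-k}^{m-1}\frac1i,\qquad E\ge\gamma_0\,\frac{k}{m-k}.\tag{16}
$$

### A. A Fixed Number of Measurements

Let $|x_i|/\sigma=N^{b_i}$ with $0<b_1\le\dots\le b_k$. Then
$$
\gamma\to\min_j\frac1j\Big[(m-k+j)b_j-\sum_{i\le j}b_i\Big],\qquad\gamma_0\to\min_j\frac{(m-k)b_j}{j}.
$$

For $m=3$, $k=2$ and $(b_1,b_2)=(1.1,1.6)$, the limits are $1.05$ and $0.8$. LFIC therefore succeeds and the order oracle fails. Raising $b_1$ to $1.6$ lowers the limit of $\gamma$ to $0.8$. Thus, strengthening a coefficient can make recovery impossible.

The profile $b_i-b_{i-1}=(1+\alpha)/(m-k+i-1)$, with $b_0=0$, attains the first bound in (16) and satisfies the hypothesis of Proposition 1 with a slightly smaller $\alpha$. For $2\le k\le m-3$ and small $\alpha$, Algorithm 1 then succeeds where exhaustive EFIC fails. For $m=k+1$, the smallest sufficient exponent is $1+\frac12+\dots+\frac1k$, whereas the order oracle needs $k$.

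### B. An Order Proportional to the Number of Measurements

Let $N=\lceil m^d\rceil$ and $k=\lfloor\rho m\rfloor$ with $0<\rho<1$. Suppose that $\sqrt m|x_i|/\sigma=(N/k)^{\beta(i/m)}$, where $\beta$ is positive, continuous and nondecreasing on $[0,\rho]$. Condition A(b) holds. Moreover, $\ln(T_i/\sigma)/\ln(N/k)=\beta(i/m)+\mathrm o(1)$ uniformly for $i>\nu/\ell^2$, and smaller indices do not affect the margins by (10). Thus, $E\to\beta(\rho)$ and
$$
\gamma\to\inf_{0<t\le\rho}\frac{(1-\rho+t)\beta(t)-\int_0^t\beta}{t},\qquad
\gamma_0\to\inf_{0<t\le\rho}\frac{(1-\rho)\beta(t)}{t}.
$$

For $\beta(t)=\alpha+\ln(1+t/(1-\rho))$, the first numerator equals $(1-\rho)\alpha+t$. LFIC therefore succeeds for every $\alpha>0$. A constant $\beta$ attains the second bound in (16). The infima of the SNR exponents that permit recovery, over all coefficient profiles, are then as follows.

| $\rho$ | 0.1 | 0.5 | 0.9 | 0.99 |
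|:--|:--:|:--:|:--:|:--:|
| LFIC, optimal: $\ln(1/(1-\rho))$ | 0.105 | 0.693 | 2.303 | 4.605 |
| Order oracle: $\rho/(1-\rho)$ | 0.111 | 1 | 9 | 99 |

## VI. Conclusion

Knowing the model order does not make least squares optimal. When the order is comparable to the number of measurements, the sizes of the fitted coefficients can carry as much information about the support as the residual does. LFIC uses this information and attains the sharp local minimax threshold without knowing the order or the noise variance.

The results have three limitations. We have not shown that the threshold is attained when Condition A fails, for example when $k$ is polynomial in $N$ and $\nu x_1^2/\sigma^2$ is of order $\ln N$. The guarantees use the randomness of the regressors and do not cover arbitrary fixed matrices. Finally, the constants are not optimized, and the performance at practical problem sizes has not been evaluated.

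## VII. Appendix

**Lemma 2.** *Let $\emptyset\ne\mathcal U\subseteq\mathcal I\in\mathcal J$ with $\mathcal U\cap\mathcal S=\emptyset$, and let $\theta=1-1/\ell$. Then $\mathbb E\,e^{\theta D(\mathcal I,\mathcal U)}\le(22\ell)^u$.*

*Proof.* First, let $\mathbf Z$ be Gaussian with any mean and with precision matrix $\mathbf P$. For $b_i>0$,
$$
\mathbb E\prod_i\max(1,b_i/|Z_i|)^\theta\le\prod_i\big(1+\ell b_i\sqrt{P_{ii}}\big).\tag{17}
$$
Indeed, given the other coordinates, $Z_i$ has density at most $\sqrt{P_{ii}/(2\pi)}$, and $\int[\max(1,b/|z|)^\theta-1]\,dz\le2b\ell$. The factors can thus be removed one at a time.

Now condition on $\mathbf A_{\mathcal I}$ and put $\mathcal B=\mathcal I\setminus\mathcal U$. The omitted true columns act as additional white Gaussian noise. By scale invariance, we may take $\mathbf y\sim\mathcal N(\mathbf A_{\mathcal B}\mathbf x_{\mathcal B},\mathbf I)$.

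Write $\boldsymbol\Pi_{\mathcal B}^\perp\mathbf A_{\mathcal U}=\mathbf Q\mathbf G$, where $\mathbf Q$ has $u$ orthonormal columns. Put $\boldsymbol\xi=\mathbf Q^T\mathbf y$ and $q=m-n$. Then $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_u)$, $r_{\mathcal I}\sim\chi_q$ and $\mathbf A_{\mathcal B}^\dagger\mathbf y$ are independent, and
$$
r_{\mathcal B}^2=r_{\mathcal I}^2+\|\boldsymbol\xi\|^2,\qquad\hat{\mathbf x}_{\mathcal U}=\mathbf G^{-1}\boldsymbol\xi,\qquad\hat{\mathbf x}_{\mathcal B}=\mathbf A_{\mathcal B}^\dagger(\mathbf y-\mathbf A_{\mathcal U}\hat{\mathbf x}_{\mathcal U}).
$$

Given $(\boldsymbol\xi,r_{\mathcal I})$, the vector $\hat{\mathbf x}_{\mathcal B}$ is Gaussian with precision $\mathbf A_{\mathcal B}^T\mathbf A_{\mathcal B}$. By (17), the product of the factors of $e^{\theta D}$ indexed by $\mathcal B$ has conditional mean at most $\exp(ur_{\mathcal B}/\sqrt m)$. By Gaussian concentration, the mean of this bound is at most $e^{u+u^2/(2m)}\le e^{3u/2}$.

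The remaining factors depend only on $\boldsymbol\zeta=\boldsymbol\xi/r_{\mathcal B}$, which is independent of $r_{\mathcal B}$. Their product is $(1-\|\boldsymbol\zeta\|^2)^{-\theta q/2}f(\boldsymbol\zeta)$, where
$$
f(\boldsymbol\zeta)=\prod_{i\in\mathcal U}\max\Big(1,\frac{u}{n\ell\sqrt m\,\|\mathbf a_i\|\,|(\mathbf G^{-1}\boldsymbol\zeta)_i|}\Big)^\theta .
$$
The density of $\boldsymbol\zeta$ is $c_q(1-\|\boldsymbol\zeta\|^2)^{q/2-1}$, with $c_q=\pi^{-u/2}\Gamma(\frac{q+u}2)/\Gamma(\frac q2)$. The mean of the product is therefore $(c_q/c_{q'})\,\mathbb Ef(\boldsymbol\zeta')$, where $q'=q/\ell$ and $\boldsymbol\zeta'$ has the density with parameter $q'$. Since $\Gamma(t+\frac12)/\Gamma(t+1)$ is decreasing,
$$
\frac{c_q}{c_{q'}}\le\prod_{i=0}^{u-1}\frac{q+i}{q'+i}\le\ell^u .
$$

Represent $\boldsymbol\zeta'=\mathbf g/t$, where $\mathbf g$ is standard Gaussian and $t^2=\|\mathbf g\|^2+\chi_{q'}^2$ with independent summands. The variable $t$ is independent of $\boldsymbol\zeta'$, and $\Pr\{t^2\le2m\}\ge1/2$. Since $f$ is nonincreasing along rays,
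$$
\mathbb Ef(\boldsymbol\zeta')\le2\,\mathbb Ef(\mathbf g/\sqrt{2m})\le2(1+\sqrt2)^u .
$$
The last step uses (17) and $(\mathbf G^T\mathbf G)_{ii}\le\|\mathbf a_i\|^2$. The lemma follows from $2e^{3/2}(1+\sqrt2)<22$. ∎

**Lemma 3.** *(i) Let $\mathbf e,\mathbf h\in\mathbb R^p$ be jointly Gaussian and standard, with cross-covariance $e^{-b}\mathbf I$ and $b>0$. For $0<\alpha\le1$ and $t>0$,*
$$
\Pr\{\ln(\|\mathbf e\|/\|\mathbf h\|)\ge\alpha b+t\}\le e^{-\alpha pt/4}.
$$
*(ii) For $0<v\le1$, $\Pr\{\chi_p\le v\sqrt p\}\le(v\sqrt e)^p$. Also, $\mathbb E[\sqrt p/\chi_{p+1}]\le\sqrt{\pi/2}$.*

*Proof.* For (i), put $s=\alpha b+t$. The moment generating function of $e^{-s}\|\mathbf e\|^2-e^s\|\mathbf h\|^2$ at $w>0$ is
$$
\big[1+4w\sinh s-4w^2(1-e^{-2b})\big]^{-p/2}
$$
whenever the bracket is positive. Optimizing over $w$ bounds the probability by $[1+\sinh^2s/(1-e^{-2b})]^{-p/2}$. Since $b\le s/\alpha$, we have $1-e^{-2b}\le(1-e^{-2s})/\alpha$. The last bracket is thus at least $1+\frac\alpha4(e^{2s}-1)\ge e^{\alpha s/2}$.

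The first claim in (ii) is the usual Chernoff bound. The second follows from $\mathbb E\chi_{p+1}^{-1}=1/\mathbb E\chi_p$ and $\mathbb E\chi_p\ge\sqrt{2p/\pi}$. ∎

The next lemma uses the theorem of Frankston, Kahn, Narayanan and Park [15, Theorem 1.1] in the following form. Suppose that a probability measure on the $j$-element subsets of a finite set gives mass at most $q^{|O|}$ to the supersets of each set $O$. Retain each element independently with probability $C_1q\ln(2j)\le1$, where $C_1$ is an absolute constant. Then, with probability at least $1/2$, the retained elements include a set of positive mass.

**Lemma 4.** *Let $f$ be a bounded probability density with respect to a product measure $P^{\otimes j}$. Suppose that its marginal density on any $i$ coordinates is at most $\Theta^i$, where $\Theta\ge1$. Then, with probability at least $1/4$, a sample of $\lceil12C_1j\Theta\ln(2j)\rceil$ independent points from $P$ contains a $j$-tuple of distinct sample members at which $f>0$.*

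*Proof.* Draw $j$ blocks of $M$ independent points, and weight each transversal by its value of $f$. Fix a partial transversal, possibly empty. The average weight of its completions has conditional mean equal to the corresponding marginal density. Changing one other point changes this average by at most $\|f\|_\infty/M$.

There are at most $(M+1)^j$ partial transversals. By the bounded differences inequality, all these averages are within $1/2$ of their means with probability tending to one as $M\to\infty$. The normalized weights then satisfy the hypothesis above with $q=3\Theta/M$.

Given their number, the retained points are an independent sample from $P$. That number has mean $3C_1j\Theta\ln(2j)$, so it exceeds the stated sample size with probability at most $1/4$. Letting $M\to\infty$ completes the proof. ∎

**Lemma 5.** *Fix $0<\alpha<1/3$ and let $N\to\infty$, with $1\le j\le N^{1-\delta}$, $\nu\ge1$ and $p=\nu+j$. Let $\mathbf v\in\mathbb R^p$ be a unit vector. With probability tending to one, among $\lceil N/2\rceil$ independent standard Gaussian vectors in $\mathbb R^p$ there are $j$ whose span is within distance $\exp(-(1-3\alpha)L_j/\nu)$ of $\mathbf v$.*

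*Proof.* Put $M=N/j\ge N^\delta$, so that $L_j=j\ln M$.

*The case $\nu\ge j/\alpha$:* Form $j$ blocks of $\lfloor M/2\rfloor$ vectors and choose greedily one vector from each block in turn. At a given step, the residual lies in a space of dimension $q+1\le p$. A new vector multiplies its norm by $e^{-G/q}$, where $e^{-2G/q}\sim\mathrm{Beta}(q/2,1/2)$. The density of $G$ is
$$
\frac{2e^{-t}}{q\,\mathrm B(q/2,1/2)\sqrt{1-e^{-2t/q}}}\ge\frac{e^{-t}}{C\sqrt t}.
$$
Every block therefore contains a vector with $G\ge(1-\alpha)\ln M$, except with total probability at most $j\exp(-M^\alpha/(C\sqrt\ell))\to0$. The final distance is at most $\exp(-(1-\alpha)L_j/p)$, and $p\le(1+\alpha)\nu$.

*The case $\nu<j/\alpha$:* We construct a density for Lemma 4. Put $s=\exp(-(1-2\alpha)L_j/\nu)\le1$. For a $j$-tuple of vectors, let $b_1,\dots,b_j$ be their components along $\mathbf v$, and let $\mathbf W\in\mathbb R^{(p-1)\times j}$ hold their remaining components.

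Let $\mathbf z$ be uniform on the cube $[1,2]^j/\sqrt j$, and put $t_{\mathbf z}^2=s^2+\|\mathbf z\|^2\in[1,5]$. With $\phi_t$ the density of $\mathcal N(\mathbf 0,t^2\mathbf I_{p-1})$, define
$$
Z(\mathbf W)=\mathbb E_{\mathbf z}\big[\phi_s(\mathbf W\mathbf z)/\phi_{t_{\mathbf z}}(\mathbf 0)\big].
$$
Gaussian convolution gives $\mathbb EZ=1$. For a set $O$ of $i<j$ columns, it also gives
$$
\mathbb E[Z\mid\mathbf W_O]\le\max_{\mathbf z}\Big(\frac{t_{\mathbf z}^2}{s^2+\|\mathbf z_{O^c}\|^2}\Big)^{(p-1)/2}\le\exp\Big(\frac{2pi}{j-i}\Big).\tag{18}
$$

For an independent copy $\mathbf z'$, put $\varrho=\mathbf z^T\mathbf z'/(t_{\mathbf z}t_{\mathbf z'})$. Then $\mathbb EZ^2=\mathbb E(1-\varrho^2)^{-(p-1)/2}$. If $\mathbf w$ is the component of $\mathbf z'$ orthogonal to $\mathbf z$, we have $1-\varrho^2\ge(s^2+\|\mathbf w\|^2)/25$. The cube has diameter one, so the conditional density of $\mathbf w$ is at most $j^{j/2}$. Thus,
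$$
\mathbb EZ^2\le5^pj^{j/2}\int_{\mathbb R^{j-1}}\frac{d\mathbf w}{(s^2+\|\mathbf w\|^2)^{(p-1)/2}}
=\frac{5^pj^{j/2}\pi^{(j-1)/2}\,\Gamma(\nu/2)}{s^\nu\,\Gamma((p-1)/2)}\le C^ps^{-\nu}.\tag{19}
$$
The last step uses that the ratio of gamma functions is largest at $\nu=1$.

Let $\mathcal G$ be the set of $\mathbf W$ such that $Z(\mathbf W)\le4\,\mathbb EZ^2$ and $\|\mathbf W\mathbf z\|\le2s\sqrt p$ for some $\mathbf z$ in the cube. Tilt the joint law of $(\mathbf z,\mathbf W)$ by $\phi_s(\mathbf W\mathbf z)/\phi_{t_{\mathbf z}}(\mathbf 0)$. Under the tilted law, $Z$ has mean $\mathbb EZ^2$. Given $\mathbf z$, the vector $\mathbf W\mathbf z$ is centered Gaussian with covariance at most $s^2\mathbf I$. Two applications of Markov's inequality give $\mathbb E[Z\mathbf 1_{\mathcal G}]\ge1/2$.

Let $f$ be the density proportional to $Z\,\mathbf 1_{\mathcal G}\prod_i\mathbf 1\{b_i\ge1\}$, and note that $\Pr\{b_i\ge1\}>1/7$ and $p\le(1+1/\alpha)j$. By (18), the marginals of $f$ on $i\le(1-\alpha)j$ coordinates are at most $C_\alpha^i$. For $i>(1-\alpha)j$ and large $N$, (19) gives
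$$
f\le C_\alpha^jM^{(1-2\alpha)j}\le M^{(1-\alpha)^2j}\le M^{(1-\alpha)i}.
$$
Lemma 4 therefore applies with $\Theta=M^{1-\alpha}$ and requires $\mathrm o(N)$ vectors. Repeating it on disjoint samples produces a tuple with $f>0$ with probability tending to one.

Some linear combination of that tuple has component at least $\sqrt j$ along $\mathbf v$ and orthogonal component at most $2s\sqrt p$. The distance from $\mathbf v$ to the span is thus at most $2s\sqrt{p/j}\le C_\alpha s$. Since $\nu\ln C_\alpha\le\alpha L_j$ for large $N$, the claim follows. ∎
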